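# On the Solutions Found by the Short-Step Levenberg-Marquardt Method for Holomorphic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Levenberg-Marquardt method (LMM) with parameter $\|F(x)\|^2$ for a system $F(x)=0$, where $F$ is a holomorphic mapping from a domain in $C^n$ into $C^m$. LMM is known to converge quadratically near a solution at which $\|F(x)\|$ provides a local error bound. We ask whether the solutions that it actually finds have this property. We treat the continuous LMM and LMM with step size $\|F(x)\|^3$, started near the solution set, and make no regularity assumption. We show that a set of solutions attracts a set of initial points of positive measure if and only if it has positive volume in one of the distinguished varieties of $F$. This gives a necessary and sufficient condition for the short-step LMM, supplemented by trial unit steps, to converge quadratically from almost every nearby point. The condition holds at every singularity of a reduced complete intersection. Where the solution set is a manifold, it is equivalent to the error bound itself.

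## 1 Introduction

This paper concerns the system of equations

$$F(x)=0, \tag{1}$$

where $F$ is a holomorphic mapping from a connected open set $U\subseteq C^n$ to $C^m$. The dimensions $m$ and $n$ are arbitrary. We suppose that $F\not\equiv0$ and that the solution set $X^*$ is nonempty.

At a point $x\notin X^*$, the Levenberg-Marquardt method (LMM) computes a direction $d(x)$ from

$$\big(F'(x)^*F'(x)+\|F(x)\|^2I\big)\,d(x)=-F'(x)^*F(x), \tag{2}$$

where $F'(x)^*$ is the conjugate transpose. This is the usual direction for (1) regarded as a real system, with the parameter chosen by Yamashita and Fukushima [15]. They proved that LMM with unit step size converges quadratically near any solution of the following kind; see also [7].

**Definition 1.1** *A solution $x^*$ is* noncritical *if there is $c>0$ such that $c\,\mathrm{dist}(x,X^*)\le\|F(x)\|$ for all $x$ near $x^*$. Otherwise it is* critical. *The set of critical solutions is denoted by $\Sigma$.*

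To apply their theorem to a generated sequence, one has to assume that it accumulates at a noncritical solution. Since $\Sigma$ is often a thin subset of $X^*$, this may seem harmless. However, Izmailov, Kurennoy and Solodov [10] showed that, under a 2-regularity condition, a critical solution attracts LMM and other Newton-type methods from a large set of initial points. The same phenomenon is well documented for Lagrange multipliers [11]. Convergence under Hölder error bounds and Łojasiewicz inequalities is studied in [1]. To our knowledge, no existing result determines in general which solutions attract LMM.

For example, take $F(x)=x_1x_2$ and $F(x)=(x_1x_2,\,x_1^2)$ on $C^2$. In both cases $\Sigma=\{0\}$. We shall see that the origin is almost never found in the first case, and is found from a set of positive measure in the second. The difference lies in the directions from which the residual can tend to zero. For $w\in C^m\setminus\{0\}$, let $[w]$ be the corresponding point of the projective space $P^{m-1}$.

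**Definition 1.2** *Let $B$ be the closure of $\{(x,[F(x)])\mid x\in U\setminus X^*\}$ in $U\times P^{m-1}$, and let $E:=B\cap(X^*\times P^{m-1})$. The projections to $U$ of the irreducible components of $E$ are the* distinguished varieties *of $F$.*

This notion comes from intersection theory [8, Chapter 6]. The set $B$ is the blow-up defined by $F$, and its exceptional divisor $E$ is an analytic set of pure dimension $n-1$. The distinguished varieties form a locally finite family of irreducible analytic sets. They include the irreducible components of $X^*$, and may include smaller sets. In the first example they are the two axes. In the second, $E$ contains $\{0\}\times P^1$, so the origin is distinguished. Dimensions of analytic sets are complex, and *volume* on a $k$-dimensional analytic set means $2k$-dimensional Hausdorff measure. In particular, a zero-dimensional variety has positive volume.

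Our aim is to show that the distinguished varieties determine where LMM converges. We consider the short-step LMM and the continuous LMM,

$$x^{k+1}=x^k+\|F(x^k)\|^3d(x^k)\qquad\text{and}\qquad \dot x=d(x), \tag{3}$$

started near $X^*$. For both, we prove that the distribution of the limit has exactly the same null sets as the sum of the volumes on the distinguished varieties. We then characterize when trial unit steps give quadratic convergence from almost every initial point. Examples at the end show that this characterization fails for real initial points, and also when unit steps are taken unconditionally.

The main tool is that the direction (2) almost preserves the density $\det(I+F'(x)^*F'(x)/\|F(x)\|^2)$, however degenerate $F$ is. Several earlier ideas are related. Rantzer [14] uses densities to prove statements about almost all trajectories. For one equation, the continuous LMM follows the trajectories of Ruan's gradient-Hamiltonian flow, which preserves the volume of the level sets; see [9]. Distinguished varieties also describe the limits of solutions of generically perturbed square systems [8, Chapter 11].

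Section 2 proves the approximate conservation law and the convergence of (3). Section 3 determines the distribution of the limits and treats quadratic convergence. Section 4 applies the results to complete intersections and Lagrange systems.

## 2 Convergence of LMM with Short Steps

Fix $x^*\in X^*$ and $b>0$ such that $N(x^*,4b):=\{x\mid\|x-x^*\|\le4b\}\subset U$. All estimates in this section are made on this ball, with constants depending only on $F$, $x^*$ and $b$. For $x\notin X^*$ we write

$$f:=\|F(x)\|,\qquad J:=F'(x),\qquad w:=F(x)/f,\qquad r:=F(x)+Jd(x).$$

The vector $d=d(x)$ minimizes $\theta(v):=\|F+Jv\|^2+f^2\|v\|^2$. Put

$$\varepsilon:=\theta(d)/f^2=\|r\|^2/f^2+\|d\|^2\in[0,1].$$

By (2) we have $\theta(d)=f^2+F^*Jd$, and hence

$$F^*Jd=-(1-\varepsilon)f^2. \tag{4}$$

In [15], $\theta(d)$ is estimated by comparing $d$ with the step to a nearest solution. We compare it with the tangent of an analytic arc, which requires no error bound.

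**Lemma 2.1** *There is $a\in(0,1]$ such that $\varepsilon=O(f^{2a})$. In particular, $\|d\|=O(f^a)$ and $\|r\|=O(f^{1+a})$.*

**Proof.** The function $\varepsilon$ is a quotient of real analytic functions on $U$ whose denominator is nonzero outside $X^*$. We first show that $\varepsilon(x)\to0$ as $x$ tends to any $\bar x\in X^*$. Otherwise $\bar x$ is in the closure of a semianalytic set $\{f>0,\ \varepsilon\ge\eta\}$ with $\eta>0$. By the curve selection lemma [13], there is a real analytic arc $x(t)$ with $x(0)=\bar x$ that lies in this set for small $t>0$.

Write $F(x(t))=t^\nu w_0+O(t^{\nu+1})$ with $w_0\neq0$ and $\nu\ge1$. The vector $v:=-t\dot x(t)/\nu$ satisfies $v=O(t)$ and $F+Jv=O(t^{\nu+1})$. Thus $\varepsilon(x(t))\le\theta(v)/f^2=O(t^2)$, a contradiction.

Consequently $\varepsilon$, extended by zero to $X^*$, is continuous and has a semianalytic graph. The Łojasiewicz inequality [4, Theorem 6.4] states that if $g_1,g_2$ are functions on a compact set with compact subanalytic graphs, and $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^\gamma$ for some $C,\gamma>0$. Apply it to $f$ and $\varepsilon$. □

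By (4), the continuous LMM satisfies $\frac{d}{dt}\log f=-(1-\varepsilon)$. Lemma 2.1 therefore shows that its residual decays exponentially near every solution, critical or not.

The next lemma is the key to the paper. Define

$$\rho:=\det\big(I+J^*J/f^2\big),\qquad \tau:=\mathrm{tr}\big((J^*J+f^2I)^{-1}J^*J\big)\in[0,n].$$

Divergences, and Jacobian determinants of nonholomorphic maps, are taken in $R^{2n}$.

**Lemma 2.2** *On $U\setminus X^*$ we have*

$$\mathrm{div}(\rho d)=2\rho\,(\|d\|^2-\tau\varepsilon). \tag{5}$$

*In particular, $|\mathrm{div}(\rho d)|\le2n\varepsilon\rho$.*

**Proof.** The divergence of a vector field $v$ is $2\,\mathrm{Re}\sum_j\partial v_j/\partial x_j$, where $\partial/\partial x_j$ is the Wirtinger derivative. These derivatives annihilate the entries of $J^*$ and $F^*$. We may therefore freeze $J^*$ at the point $\bar x$ under consideration. Put

$$g(x):=F'(\bar x)^*F(x),\qquad M(x,\mu):=\mu I+g'(x),\qquad V(x,\mu):=\mu^{-n}\,\mathrm{adj}(M)\,g(x).$$

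After freezing, $\rho d$ becomes $-V(x,f^2)$. Since $\partial f^2/\partial x_j=(F^*J)_j$, at $x=\bar x$ and $\mu=f^2$ we get

$$\sum_j\frac{\partial(\rho d)_j}{\partial x_j}=-\sum_j\frac{\partial V_j}{\partial x_j}-F^*J\,\frac{\partial V}{\partial\mu}. \tag{6}$$

For fixed $\mu$, the matrix $M$ is the Jacobian of $\mu x+g(x)$. The Piola identity $\sum_j\partial(\mathrm{adj}\,M)_{jl}/\partial x_j=0$ gives

$$\sum_j\frac{\partial V_j}{\partial x_j}=\mu^{-n}\,\mathrm{tr}\big(\mathrm{adj}(M)g'\big)=\rho\tau.$$

Next, $V=(\mu^{-n}\det M)M^{-1}g$, and the logarithmic derivative of $\mu^{-n}\det M$ with respect to $\mu$ is $\mathrm{tr}\,M^{-1}-n/\mu=-\tau/\mu$. Since $M^{-1}g=-d$,

$$\frac{\partial V}{\partial\mu}=\rho\,\frac{\tau}{\mu}\,d+\rho M^{-1}d.$$

Using (4) and $F^*JM^{-1}=-d^*$, we obtain

$$F^*J\,\frac{\partial V}{\partial\mu}=-\rho\tau(1-\varepsilon)-\rho\|d\|^2.$$

Substitution in (6) proves (5). The last assertion follows from $0\le\|d\|^2\le\varepsilon$. □

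Note that no second derivative of $F$ appears in (5), and that the two terms $\rho\tau$ cancel because the parameter is the square of the residual.

We now treat the two methods in (3) together. Let $u:=f^3d$, with $u:=0$ on $X^*$. From here on, $T$ denotes either the map $x\mapsto x+u(x)$ or the time-one map of the equation $\dot x=u(x)$. The trajectories of this equation are those of the continuous LMM, with a different time scale. Put

$$\tilde\rho:=\rho/f^3,\qquad \Delta(x):=\frac{\tilde\rho(Tx)\det DT(x)}{\tilde\rho(x)},\qquad W:=\{x\mid \|x-x^*\|<3b,\ 0<f(x)<2\delta\}.$$

**Lemma 2.3** *For all sufficiently small $\delta>0$, the following statements hold, with constants independent of $\delta$.*

(a) *On $W$, $\ Tx-x=O(f^{3+a})$ and $F(Tx)=(1-f^3)F(x)+O(f^{4+a})$.*

(b) *On $W$, $\ \Delta>0$ and $\log\Delta=O(f^{3+a})$.*

(c) *$T$ is injective on $W$, and every $y\in N(x^*,2b)$ with $0<f(y)\le\delta$ belongs to $T(W)$.*

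**Proof.** Let $D$ denote differentiation in a fixed real unit direction. We first show that, for $0<f\le1$,

$$Dd=O(f^{-1}),\qquad D^2\log\tilde\rho=O(f^{-2}). \tag{7}$$

Put $P:=J/f$, $G:=I+P^*P$ and $R:=G^{-1/2}$, so that $\|R\|\le1$ and $\|PR\|\le1$. We have $Df=O(1)$ and $D^2f=O(f^{-1})$. For $j=1,2$, the derivative $D^jP$ is therefore the sum of a matrix of norm $O(f^{-j})$ and a scalar of size $O(f^{-j})$ times $P$. Hence

$$(D^jP)R=O(f^{-j}),\qquad R(D^jG)R=O(f^{-j}).$$

Now $d=-G^{-1}P^*w$ and $\rho=\det G$, so

$$\begin{aligned}
Dd&=R\,\big(R(DG)R\big)(PR)^*w-R\big((DP)R\big)^*w-R(PR)^*Dw,\\
D^2\log\rho&=\mathrm{tr}\big(R(D^2G)R\big)-\mathrm{tr}\big((R(DG)R)^2\big).
\end{aligned}$$

Together with $Dw=O(f^{-1})$ and $D^2\log f=O(f^{-2})$, this proves (7). It follows that $u$ is continuously differentiable, also on $X^*$, with $u=O(f^{3+a})$ and $Du=O(f^2)$.

Suppose that $Tx=x+u(x)$. Then $F(Tx)=F+f^3(r-F)+O(f^6)$, and Lemma 2.1 gives (a). On the segment from $x$ to $Tx$ the residual lies between $f/2$ and $2f$. Taylor's formula and (7) yield

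$$\log\Delta=\nabla\log\tilde\rho\cdot u+\mathrm{div}\,u+O(f^4)=f^3\,\frac{\mathrm{div}(\rho d)}{\rho}+O(f^4).$$

Thus (b) follows from Lemmas 2.1 and 2.2.

If $Tx=Tx'$ with $x,x'\in W$, then $\|x-x'\|=O(\delta^3)$. On the segment between them $Du=O(\delta^2)$, so $\|x-x'\|=\|u(x)-u(x')\|\le\frac12\|x-x'\|$ and $x=x'$. For $y$ as in (c), the map $x\mapsto y-u(x)$ is a contraction of $N(y,\delta^2)$ into itself. Its fixed point satisfies $Tx=y$. It is not in $X^*$, since $y\notin X^*$, and hence it lies in $W$.

If $T$ is the time-one map, (a) follows by integrating $\frac{d}{dt}F=f^3(r-F)$. Liouville's formula gives $\log\Delta=\int_0^1f^3\rho^{-1}\mathrm{div}(\rho d)\,dt$, and hence (b). Statement (c) follows from uniqueness of trajectories and integration backwards in time. □

Lemma 2.3 (a) implies

$$f(Tx)^{-3}=f(x)^{-3}+3+O(f^a),\qquad w(Tx)-w(x)=O(f^{3+a}). \tag{8}$$

For small $\delta$, each step therefore increases $f^{-3}$ by at least 2. For any orbit segment $x^0,\dots,x^k$ in $W$,

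$$\sum_{j=0}^kf(x^j)^{3+a}\le\sum_{j=0}^\infty\big(f(x^0)^{-3}+2j\big)^{-1-a/3}=O\big(f(x^0)^a\big). \tag{9}$$

We fix $\delta$ so small that every such segment satisfies

$$\sum_{j=0}^k\|Tx^j-x^j\|\le\frac b2,\qquad \sum_{j=0}^k|\log\Delta(x^j)|\le\log2. \tag{10}$$

**Theorem 2.1** *Let $x^0\in W\cap N(x^*,2b)$ and $x^k:=T^kx^0$. Then $\{x^k\}$ stays in $W$ and converges to a solution $\hat x$, with $\|x^k-\hat x\|=O(f(x^k)^a)$. The limit*

$$e(x^0):=\lim_{k\to\infty}\big(x^k,[F(x^k)]\big)\in E$$

*exists. Moreover, the products $\Delta_k(x^0):=\prod_{j<k}\Delta(x^j)$ lie in $[1/2,2]$ and converge to a limit $\Delta_\infty(x^0)$.*

**Proof.** By (8), (10) and induction, the sequence stays in $W$ and $f(x^k)\to0$. By Lemma 2.3, (8) and (9), the increments of $x^k$, $w(x^k)$ and $\log\Delta_k$ are absolutely summable. Applying (9) from the index $k$ onwards gives the estimate for $\|x^k-\hat x\|$, and (10) gives the bounds on $\Delta_k$. □

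## 3 Distribution of the Limits and Quadratic Convergence

Let $\mathcal N$ be the union, over all $x^*\in X^*$, of the sets $\{x\mid\|x-x^*\|<b/2,\ f(x)<\delta\}$, where $b$ and $\delta$ depend on $x^*$. It is an open neighborhood of $X^*$, and countably many of these sets cover it. The map $e$ is defined and Borel measurable on $\mathcal N\setminus X^*$.

We first find where the measure $\rho\,dx$ concentrates when the residual is small. Limits of this type are known in the theory of Segre currents [2], and we include a proof. Put $h:=\log f^2$, and fix a smooth function $\kappa\ge0$ on the real line with compact support and integral 1.

**Lemma 3.1** *There is a locally finite measure $\sigma$ on $E$, with the same null sets as the volume on $E$, such that*

$$\lim_{s\to\infty}\int_{U\setminus X^*}g\big(x,[F(x)]\big)\,\kappa(s+h)\,\rho\,dx=\int_Eg\,d\sigma \tag{11}$$

*for every continuous function $g$ with compact support in $U\times P^{m-1}$.*

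**Proof.** Let $\Omega$ be the sum of $i\partial\bar\partial\|x\|^2$ and the Fubini-Study form on $P^{m-1}$. Identify $B\setminus E$ with $U\setminus X^*$. There $\Omega=i\partial\bar\partial\|x\|^2+i\partial\bar\partial h$, and

$$i\partial\bar\partial h+i\partial h\wedge\bar\partial h=f^{-2}\sum_j i\,dF_j\wedge d\bar F_j.$$

With $c_n:=1/(2^nn!)$, it follows that

$$\rho\,dx=c_n(\Omega+i\partial h\wedge\bar\partial h)^n=c_n\Omega^n+nc_n\,i\partial h\wedge\bar\partial h\wedge\Omega^{n-1}. \tag{12}$$

By Hironaka's resolution of singularities (see [5]), there are a complex manifold $Y$ and a proper surjective holomorphic map $q:Y\to B$ that is biholomorphic over $B\setminus E$. We pull all functions and forms back to $Y$. In a chart of $P^{m-1}$ we have $F=F_0\tilde F$, where $F_0$ is one component of $F$ and $\tilde F$ is holomorphic and nowhere zero. The functions $F_0$ define a divisor $Z$ with support $q^{-1}(E)$. The Poincaré-Lelong formula [6, Chapter III] gives

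$$i\partial\bar\partial h=2\pi[Z]+\omega,$$

where $[Z]$ is integration over $Z$ and $\omega$ is the smooth pull-back of the Fubini-Study form.

Choose $\chi$ with $\chi''=\kappa$ and $\chi(t)=t$ for large $t$. Then $\chi$ is constant for very negative $t$. Hence $h_s:=\chi(s+h)-s$ is smooth on $Y$, and it decreases to $h$ as $s\to\infty$. We have

$$i\partial\bar\partial h_s=\chi'(s+h)\,\omega+\kappa(s+h)\,i\partial h\wedge\bar\partial h.$$

In the sense of distributions, the left side tends to $2\pi[Z]+\omega$ and the first term on the right tends to $\omega$. Therefore the nonnegative measures $\kappa(s+h)\,i\partial h\wedge\bar\partial h\wedge\Omega^{n-1}$ converge weakly to $2\pi[Z]\wedge\Omega^{n-1}$. Also $\kappa(s+h)\Omega^n\to0$ by dominated convergence. By (12), the limit in (11) equals $2\pi nc_n\int_Zg\,\Omega^{n-1}$.

A component of $Z$ contributes nothing if its image under $q$ has dimension less than $n-1$. Any other component is mapped onto a component of $E$, with finite generic fibers, and contributes a positive multiple of its volume. Every component of $E$ arises in this way, because $q$ is surjective. □

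We can now prove the main theorem.

**Theorem 3.1** *For each of the two methods in (3), the following statements hold.*

(a) *If a Borel set $S\subseteq E$ has zero volume, then $e(x^0)\notin S$ for almost every $x^0\in\mathcal N$.*

(b) *If $S$ has positive volume, then every open set containing the projection of $S$ to $X^*$ contains a set of positive measure of points $x^0\in\mathcal N$ with $e(x^0)\in S$.*

(c) *Let $X\subseteq X^*$ be a Borel set. The initial points in $\mathcal N$ whose limit lies in $X$ form a set of positive measure if and only if $X\cap V$ has positive volume in $V$ for some distinguished variety $V$.*

**Proof.** Fix $x^*$, $b$ and $\delta$ as in Section 2, and let

$$A:=\{x\in W\cap N(x^*,2b)\mid f(Tx)\le\delta<f(x)\}.$$

The function $\tilde\rho$ is positive and bounded on $A$. Since $T$ is injective and decreases $f$, the sets $T^k(A)$, $k\ge1$, are disjoint.

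These sets cover every $y\in N(x^*,b)$ with $0<f(y)\le\delta$. Indeed, take successive preimages of $y$ by Lemma 2.3 (c) as long as the residual is at most $\delta$. By (10) they remain in $N(x^*,2b)$. Each step decreases $f^{-3}$ by at least 2, so the process ends, and it ends at a point of $A$.

Let $g$ be continuous with compact support over the interior of $N(x^*,b)$. For large $s$, a change of variables on each $T^k(A)$ turns the integral on the left of (11) into

$$\int_A\ \sum_{k\ge1}g\big(x^k,[F(x^k)]\big)\,\Delta_k(x)\,\kappa\big(s+h(x^k)\big)f(x^k)^3\ \tilde\rho(x)\,dx,\qquad x^k:=T^kx. \tag{13}$$

By Lemma 2.3 (a),

$$h(x^k)-h(x^{k+1})=2f(x^k)^3\big(1+O(f(x^k)^a)\big).$$

Only indices with $f(x^k)=O(e^{-s/2})$ contribute to (13). Thus, up to a factor tending to 1, the sum $2\sum_k\kappa(s+h(x^k))f(x^k)^3$ is a Riemann sum for $\int\kappa=1$, with mesh tending to zero uniformly on $A$. The contributing indices tend to infinity with $s$. By Theorem 2.1 and dominated convergence, (13) tends to $\frac12\int_Ag(e(x))\Delta_\infty\tilde\rho\,dx$. Comparing with Lemma 3.1, we obtain

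$$\sigma(S)=\frac12\int_{A\cap e^{-1}(S)}\Delta_\infty\,\tilde\rho\,dx \tag{14}$$

for every Borel set $S\subseteq E$ lying over the interior of $N(x^*,b)$. Hence such a set $S$ has zero volume exactly when $A\cap e^{-1}(S)$ has measure zero.

Each $T^k$ is a diffeomorphism near $A$, and $e\circ T=e$. A point with $\|x^0-x^*\|<b/2$ and $0<f(x^0)<\delta$ lies in some $T^k(A)$, and by (10) its limit is interior to $N(x^*,b)$. Using a countable cover of $\mathcal N$, we obtain (a).

For (b), choose $x^*$ so that the part of $S$ over the interior of $N(x^*,b)$ has positive volume. Then $A\cap e^{-1}(S)$ has positive measure. Every orbit starting in it eventually lies in $\mathcal N$ and in the given open set. Hence, for some $k$, the map $T^k$ sends a subset of positive measure into both.

Finally, a proper holomorphic surjection between irreducible analytic sets is a submersion outside a null set, and its restriction to the complement omits only a null set of values. So the preimage of $X$ in a component of $E$ is null exactly when $X$ is null in the corresponding distinguished variety. Thus (c) follows from (a) and (b). □

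To turn this into a statement on the rate of convergence, we need a description of $\Sigma$. The following lemma is a holomorphic form of a result of Behling and Iusem [3].

**Lemma 3.2** *Let $\bar x\in X^*$ and $l:=\mathrm{rank}\,F'(\bar x)$. The dimension of $X^*$ at $\bar x$ is at most $n-l$. Equality holds if and only if $\bar x$ is noncritical, and then $X^*$ is a manifold near $\bar x$. Furthermore, $\Sigma$ is an analytic set, and*

$$E':=\{(x,[w])\in E\mid x\in\Sigma,\ w\in\mathrm{Im}\,F'(x)\}$$

*has zero volume in $E$.*

**Proof.** Take coordinates $(y,z)\in C^{n-l}\times C^l$ centered at $\bar x$, where $z$ consists of $l$ components of $F$ with independent differentials. Put $H(y):=F(y,0)$. Then $H(y)=O(\|y\|^2)$, and locally $X^*=\{(y,0)\mid H(y)=0\}$.

If $H\equiv0$, then $X^*$ is locally the manifold $\{z=0\}$, and $\|F\|\ge\|z\|$ gives the error bound. If $H\not\equiv0$, the dimension is less than $n-l$. Choose $v$ at which the lowest homogeneous part of $H$ is nonzero. Near the origin, $H$ has no zeros in an open cone around $v$. The distance from $(tv,0)$ to $X^*$ is then at least a positive multiple of $t$, while the residual is $O(t^2)$. So $\bar x$ is critical.

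It follows that $\Sigma$ is the union, over the irreducible components $X$ of $X^*$, of the sets $\{x\in X\mid\mathrm{rank}\,F'(x)<n-\dim X\}$. Hence it is analytic. The critical solutions of rank $l$ form a set of dimension at most $n-l-1$, and over them $E'$ has fibers of dimension at most $l-1$. Thus $E'$ has dimension at most $n-2$. □

We now add unit steps. They are tried from each iterate and discarded if they do not continue to converge quadratically.

**LMM with trial steps**

**Step 0:** Choose an initial point $x^0\notin X^*$ and set $k:=0$.

**Step 1:** Set $y:=x^k$ and $K:=\log(1/\|F(x^k)\|)$.

**Step 2:** If $F(y)=0$, stop. If

$$\|d(y)\|\le K\|F(y)\|\quad\text{and}\quad\|F(y+d(y))\|\le K\|F(y)\|^2, \tag{15}$$

set $y:=y+d(y)$ and repeat Step 2. Otherwise go to Step 3.

**Step 3:** Set $x^{k+1}:=x^k+\alpha_kd(x^k)$ and $k:=k+1$. Go to Step 1.

We say that the algorithm *succeeds* if it stops or remains in Step 2 forever. In the latter case, when $x^k$ is near a solution, the points $y^0,y^1,\dots$ of Step 2 converge Q-quadratically to a solution $\hat y$. Indeed, $Kf(y^0)<1/2$, so each step at least halves the residual. With a Lipschitz constant $L$ of $F$, (15) gives

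$$\|y^{j+1}-\hat y\|\le2Kf(y^{j+1})\le2K^2L^2\|y^j-\hat y\|^2.$$

By [15, Lemmas 2.1–2.3], every noncritical solution has a neighborhood from which LMM with unit steps satisfies $\|d(y^j)\|\le Cf(y^j)$ and $f(y^{j+1})\le Cf(y^j)^2$ for all $j$, with a fixed $C$. Since $K\to\infty$ as $f(x^k)\to0$, the algorithm succeeds once $x^k$ is close enough to such a solution.

**Theorem 3.2** *For $x^*\in X^*$, the following conditions are equivalent.*

(a) *No distinguished variety through $x^*$ is contained in $\Sigma$.*

(b) *For almost every $x^0$ in some neighborhood of $x^*$, the short-step LMM converges to a noncritical solution.*

(c) *For almost every $x^0$ in some neighborhood of $x^*$, LMM with trial steps and $\alpha_k=\|F(x^k)\|^3$ succeeds.*

*If they hold, then for almost every $x^0$ near $x^*$ there is $\bar\alpha(x^0)>0$ such that LMM with trial steps succeeds for all step sizes with $0<\alpha_k\le\bar\alpha(x^0)$ and $\sum_k\alpha_k=\infty$.*

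**Proof.** Suppose (a) holds. Some neighborhood $N$ of $x^*$ meets only distinguished varieties that pass through $x^*$. Each of these is irreducible and meets $\Sigma$ in a proper analytic subset, which has zero volume. Initial points near $x^*$ have their limits in $N$ by Theorem 2.1. So Theorem 3.1 (c) gives (b), and also the same statement for the continuous LMM. By the remark preceding the theorem, (b) implies (c).

Suppose that (a) fails for a distinguished variety $V$, and let $N$ be any open neighborhood of $x^*$. Let $S$ be the part of $E\setminus E'$ lying over $V\cap N$. It has positive volume by Lemma 3.2. By Theorem 3.1 (b), the points $x^0$ with $e(x^0)=(\hat x,[\hat w])\in S$ form a set of positive measure.

Consider the short-step sequence from such a point. Whenever $y=x^k$ satisfies the first inequality in (15), Lemma 2.1 and Theorem 2.1 give, with $f_k:=f(x^k)$,

$$w(x^k)=\frac{r(x^k)-F'(x^k)d(x^k)}{f_k}=-F'(\hat x)\frac{d(x^k)}{f_k}+O\big(f_k^a\log(1/f_k)\big).$$

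If this happened for infinitely many $k$, then $\hat w\in\mathrm{Im}\,F'(\hat x)$, contrary to $e(x^0)\notin E'$. Hence there is $k_0$ such that $x^k\in N$ and the trial from $x^k$ fails at once for all $k\ge k_0$. One value of $k_0$ serves a set of positive measure, and the image of that set under $T^{k_0}$ contradicts (c) in $N$. Thus (c) implies (a).

For the last assertion, let the trajectory $x(t)$ of the continuous LMM from $x^0$ converge to a noncritical solution. On some interval $[t_0,t_0+1]$ it lies in an open set from which the trial succeeds. The iterates $x^k$ are the nodes of an Euler polygon for $\dot x=d(x)$, and $d$ is smooth near the compact arc $x([0,t_0+1])$. If $\bar\alpha$ is small, one of the nodes lies in that open set. □

## 4 Application to Complete Intersections and Lagrange Systems

By Lemma 3.2, the error bound fails at every singular point of $X^*$, so the theory of [15] does not apply there. For reduced complete intersections, we show that this failure is almost never felt, whatever the singularity.

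**Theorem 4.1** *Suppose that $F'(x)$ has rank $m$ on a dense subset of the solutions near $x^*$. Then the conditions of Theorem 3.2 hold at $x^*$. In particular, they hold at every zero of a single squarefree polynomial.*

**Proof.** Near $x^*$, the set $X^*$ has pure dimension $n-m$. The components of $E$ have dimension $n-1$ and their fibers lie in $P^{m-1}$, so every distinguished variety has dimension at least $n-m$. One that passes through $x^*$ therefore contains a nonempty open subset of $X^*$ near $x^*$. Hence it contains a solution of rank $m$, which is noncritical. □

Condition (a) of Theorem 3.2 also decides overdetermined cases. If $F$ is homogeneous and $\Sigma=\{0\}$, it says that the closure of the image of $[F]$ has dimension less than $n-1$. For the system $y_iz_j=0$ for all $i,j$, with $x=(y,z)$, this dimension is $n-2$, so the origin is avoided. For the system $x_1x_2=x_2x_3=x_3x_1=0$ it is $n-1=2$, so the origin attracts a set of positive measure.

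When $X^*$ is smooth, critical solutions are never harmless.

**Theorem 4.2** *Suppose that $X^*$ is a complex manifold near $x^*$. Then the conditions of Theorem 3.2 hold at $x^*$ if and only if $x^*$ is noncritical. If $x^*$ is critical, then for each method in (3), every neighborhood of $x^*$ contains a set of initial points of positive measure whose limits are critical.*

**Proof.** If $x^*$ is noncritical, condition (a) is immediate. For the converse we use the argument behind Rees's criterion for integral dependence [12, Section 9.6]. Suppose (a) holds. Choose a neighborhood $N$ of $x^*$ that meets only distinguished varieties through $x^*$, and coordinates $(y,z)$ in which $X^*\cap N=\{z=0\}$.

Let $\tilde B$ be the normalization of the part of $B$ over $N$, and write locally $F=F_0\tilde F$ as in Lemma 3.1. The functions $z_j/F_0$ are holomorphic over $N\setminus X^*$. By the error bound, they are locally bounded near points lying over noncritical solutions. The remaining points lie over $\Sigma$. By (a) and the finiteness of the normalization, they form an analytic set of codimension at least 2.

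On a normal space, holomorphic functions extend across nowhere dense analytic sets near which they are bounded, and across analytic sets of codimension at least 2 [6, Chapter II]. Thus $z_j/F_0$ is holomorphic, and $\|z\|/\|F\|$ is locally bounded on $\tilde B$. Since $\tilde B\to N$ is proper, $\|z\|\le C\|F\|$ near $x^*$. Hence $x^*$ is noncritical.

If $x^*$ is critical, it therefore lies on a distinguished variety contained in $\Sigma$, and Theorem 3.1 (b) gives the last assertion. □

As an application, consider the Lagrange system for an objective $\varphi(\xi)$ and constraints $c(\xi)=0$,

$$F(\xi,\lambda):=\begin{pmatrix}\nabla_\xi\mathcal L(\xi,\lambda)\\ c(\xi)\end{pmatrix}=0,\qquad \mathcal L(\xi,\lambda):=\varphi(\xi)+\lambda^Tc(\xi), \tag{16}$$

with holomorphic data. At a solution $(\bar\xi,\bar\lambda)$, the multiplier $\bar\lambda$ is called critical [11] if some nonzero $v\in\ker c'(\bar\xi)$ satisfies $\nabla^2_{\xi\xi}\mathcal L(\bar\xi,\bar\lambda)v\in\mathrm{Im}\,c'(\bar\xi)^T$.

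**Corollary 4.1** *Suppose that every complex solution of (16) near $(\bar\xi,\bar\lambda)$ has $\xi=\bar\xi$, and that $\bar\lambda$ is a critical multiplier. Then, for each method in (3), every complex neighborhood of $(\bar\xi,\bar\lambda)$ contains a set of positive measure from which the method converges to $\bar\xi$ and a critical multiplier.*

**Proof.** Near $(\bar\xi,\bar\lambda)$, the solution set is an affine space with direction $\{0\}\times\ker c'(\bar\xi)^T$. A multiplier is critical exactly when $\ker F'$ is larger than this space, which by Lemma 3.2 means that the solution is critical. Apply Theorem 4.2. □

We close with two examples that show the limits of these results. Both are squarefree polynomials, so Theorem 4.1 applies to them.

(a) *Real initial points.* Let $F(x)=x_2^2-x_1^3$, and let $x$ be real and near 0 with $x_1<0$. A short step multiplies $x_1$ by $1+3x_1F^4/(\|F'\|^2+F^2)$, which is positive. The limit is thus a real solution with $x_1\le0$, namely the critical solution 0. So Theorem 4.1 is false for Lebesgue measure on $R^n$.

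(b) *Unconditional unit steps.* Let $p(z)=z^3-2z+2$ and $F(x)=x_2^3\,p(z)$, where $z=x_1/(\beta x_2)$ and $\beta>0$. Put $p_1:=3p-zp'$ and $Q:=|p'|^2+\beta^2(|p_1|^2+|x_2p|^2)$. A unit step gives

$$x_2^+=\big(1-\beta^2p\bar p_1/Q\big)x_2,\qquad z^+=\frac{z-p\overline{p'}/Q}{1-\beta^2p\bar p_1/Q}.$$

Newton's map $z-p/p'$ has the superattracting cycle $\{0,1\}$. Hence there are small closed discs around 0 and 1, each of which it maps into the interior of the other. On these discs $p'\ne0$ and $\mathrm{Re}(p\bar p_1)>0$. For small $\beta$ and $0<|x_2|<1$, the variable $z$ therefore stays in the discs, and $|x_2|$ decreases by factors bounded away from 0 and 1. Thus LMM with unit steps converges only linearly to the origin from a nonempty open set.

The attraction results of [10] concern real systems and unit steps, and require 2-regularity. Theorem 4.2 and Corollary 4.1 concern complex initial points and the methods (3), and allow any order of degeneracy. Theorem 3.1 also identifies the critical solutions that are avoided. We have not determined whether these results extend to the Armijo rule used in [15].

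## References

[1] Ahookhosh, M., Aragón Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. Advances in Computational Mathematics 45, 2771–2806 (2019).

[2] Andersson, M., Samuelsson Kalm, H., Wulcan, E., Yger, A.: Segre numbers, a generalized King formula, and local intersections. Journal für die reine und angewandte Mathematik 728, 105–136 (2017).

[3] Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Mathematical Programming 137, 155–165 (2013).

[4] Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS 67, 5–42 (1988).

[5] Bierstone, E., Milman, P.D.: Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. Inventiones Mathematicae 128, 207–302 (1997).

[6] Demailly, J.-P.: Complex Analytic and Differential Geometry. Grenoble: Institut Fourier 2012.

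[7] Fan, J., Yuan, Y.: On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. Computing 74, 23–39 (2005).

[8] Fulton, W.: Intersection Theory. Berlin: Springer 1984.

[9] Harada, M., Kaveh, K.: Integrable systems, toric degenerations and Okounkov bodies. Inventiones Mathematicae 202, 927–985 (2015).

[10] Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Mathematical Programming 167, 355–379 (2018).

[11] Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP 23, 1–26 (2015).

[12] Lazarsfeld, R.: Positivity in Algebraic Geometry II. Berlin: Springer 2004.

[13] Łojasiewicz, S.: Ensembles semi-analytiques. Bures-sur-Yvette: IHÉS 1965.

[14] Rantzer, A.: A dual to Lyapunov's stability theorem. Systems & Control Letters 42, 161–168 (2001).

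[15] Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Supplementa 15, 239–249 (2001).
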